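# Unrestricted distributions and their jumps: a short proof of the error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mynbaev, Martins-Filho and Henderson (2022) bounded the bias and found the asymptotic variance of kernel-type estimators of a distribution function $F$ at its continuity points, and of the jumps of $F$. Their theorems assume a random sample but no smoothness of $F$. We give a shorter proof, with no added assumption and no loss in the constants. Each estimator is compared, observation by observation, with a sample proportion. One bound on the mean absolute difference then yields the bias, the variance and, under their bandwidth conditions, asymptotic normality. For jumps, the argument removes a term and a tuning parameter from the bias bound. It also applies to every bounded Borel weight that equals one at the origin and vanishes at infinity, including the discontinuous weight of Murthy (1965).

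**Key words and phrases.** Bias bounds; empirical distribution; jumps of a distribution function; kernel distribution estimation.

**MSC 2020:** Primary 62G05; secondary 62G20.

## 1 Introduction

Smoothing the empirical distribution $F_n$ of a random sample $\{X_i\}_{i=1}^n$ is a long-established way to estimate the underlying distribution function $F$ (Nadaraya, 1964; Azzalini, 1981). Most analyses of the resulting bias rely on derivatives of $F$. Without them, Murthy (1965) and Yamato (1973) obtained asymptotic unbiasedness at continuity points, and Murthy also treated jumps. Mynbaev, Martins-Filho and Henderson (2022), henceforth MMH, supplied rates for arbitrary $F$. Their main theorem bounds the bias at a continuity point $x$ by the tails of the weight function and the oscillation of $F$ near $x$, and it identifies the asymptotic variance. Companion theorems cover interval probabilities and jumps.

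The proofs in MMH are the only ones we know for these bounds in this generality. They rest on three separate lemmas, which split a Stieltjes integral into four, seven and three pieces, respectively. The last of these uses two nested neighborhoods of $x$. Each lemma is applied a second time, to the squared weight, to obtain a variance, and normality is proved by verifying Liapounov's condition. Mynbaev, Martins-Filho and Brown (2026) carry the interval and jump bounds, in the same form, to a model with measurement error. Adell, Alcalá and Sangüesa (2026) bound the bias by second moduli of smoothness, but for the particular weights generated by Steklov averages.

In this paper we subtract from the weight the indicator that it approximates, and take expectations only afterwards. The difference is bounded everywhere and small outside one exceptional set, which bounds its first absolute moment. That moment controls both the bias and the variance. It also reduces asymptotic normality to the de Moivre–Laplace theorem. No integral has to be split, no squared weight is analyzed, and no limit theorem for triangular arrays is needed. The complete proof of the main theorem consists of parts (i) and (ii) of Lemma 1 and the short verification that gives Theorem 1. The same lemma handles intervals and jumps, and it uses no result from MMH.

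The ingredients are classical, and our contribution is the way they are combined. The estimators, the moduli and the separation of points near $x$ from points far from $x$ are taken from MMH. Comparison with $F_n$ is a standard device for smoothed empirical processes (Winter, 1979; Yukich, 1989; van der Vaart, 1994). MMH use it for almost sure convergence in their Corollary 2, though not for bias, variance or normality.

Section 2 treats continuity points, Section 3 treats jumps, and Section 4 records the resulting inversion formulas. Section 5 concludes, and the proofs are collected in the appendix. Each of our Theorems 1–5 contains the theorem with the same number in MMH. Throughout, $X$ has the right-continuous distribution function $F$, the $X_i$ are independent copies of $X$, and $h>0$ is a bandwidth. We write $\chi_S$ for the indicator of $S$ and $\|f\|_\infty=\sup|f|$. Since Fourier transforms will serve as weights, we allow complex values and put $V(Y)=E|Y-E(Y)|^2$.

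## 2 Estimation of $F$ where it is continuous

All of our results come from the following comparison between a sample mean and a sample proportion.

**Lemma 1.** *Let $A,B\subset\mathbb R$ be Borel sets, $f$ a Borel function, and $M,\phi\ge0$ constants such that*

$$|f-\chi_A|\le M\ \text{ on }\mathbb R,\qquad |f-\chi_A|\le\phi\ \text{ outside }B. \tag{1}$$

*Put $\theta=P(X\in A)$, $\hat\theta=\frac1n\sum_{i=1}^nf(X_i)$ and $\theta_n=\frac1n\sum_{i=1}^n\chi_A(X_i)$, and let $r\ge\phi+M\,P(X\in B)$. Then*

*(i) $|E(\hat\theta)-\theta|\le E|\hat\theta-\theta_n|\le r$;*

*(ii) $|nV(\hat\theta)-\theta(1-\theta)|\le(M+2)r$;*

*(iii) if $A$ is fixed, $\theta\in(0,1)$, and the other quantities vary with $n$ so that $\sqrt n\,r\to0$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\theta(1-\theta))$.*

The estimator of $F(x)$ studied by MMH is

$$\hat F(x)=\frac1n\sum_{i=1}^nU\left(\frac{X_i-x}{h}\right),$$

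where the weight $U$ need not be monotone or of bounded variation.

**Assumption 1.** *$U:\mathbb R\to\mathbb R$ is bounded and continuous, tends to $1$ at $-\infty$ and tends to $0$ at $+\infty$.*

For $N,\varepsilon>0$, define

$$\phi_U(N)=\max\Big\{\sup_{t<-N}|U(t)-1|,\ \sup_{t>N}|U(t)|\Big\},\qquad \omega(x,\varepsilon)=F(x+\varepsilon)-F(x-\varepsilon).$$

Because $F$ is monotone, $\omega(x,\varepsilon)$ equals the modulus $\sup_{0<u\le\varepsilon}(F(x+u)-F(x-u))$ used in MMH.

**Theorem 1.** *Let Assumption 1 hold. For $x\in\mathbb R$, $h>0$ and $\delta\in(0,1)$, put*

$$r_U=\phi_U(h^{\delta-1})+(1+\|U\|_\infty)\,\omega(x,h^\delta).$$

*Then*

*(i) $|E(\hat F(x))-F(x)|\le E|\hat F(x)-F_n(x)|\le r_U$;*

*(ii) $|nV(\hat F(x))-F(x)(1-F(x))|\le(3+\|U\|_\infty)\,r_U$.*

*If $F$ is continuous at $x$, then $r_U\to0$ as $h\to0$, and hence $nV(\hat F(x))=F(x)(1-F(x))+o(1)$.*

Part (i) shows that the bias bound of MMH also bounds the mean distance from $\hat F(x)$ to $F_n(x)$. Part (ii) makes the remainder in their variance formula explicit. The limit law now follows from that of $F_n(x)$.

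**Theorem 2.** *Let Assumption 1 hold, let $F$ be continuous at $x$ with $F(x)\in(0,1)$, and fix $\delta\in(0,1)$. If $h=h_n\to0$ in such a way that $\sqrt n\,\phi_U(h^{\delta-1})\to0$ and $\sqrt n\,\omega(x,h^\delta)\to0$, then*

$$\sqrt n(\hat F(x)-F(x))\xrightarrow{d}N\big(0,F(x)(1-F(x))\big).$$

**Remark 1.** The proof of Lemma 1(i) does not use independence. Hence, for any identically distributed observations, $\sqrt n\,r_U\to0$ implies that $\sqrt n(\hat F(x)-F(x))$ inherits any limit law of $\sqrt n(F_n(x)-F(x))$.

Next, for $x<y$, consider $F(x,y)=F(y)-F(x)$ and its estimator

$$\hat F(x,y)=\frac1n\sum_{i=1}^nG\left(\left[\frac{X_i-y}{h},\frac{X_i-x}{h}\right]\right).$$

**Assumption 2.** *$G([a,b])$ is a bounded continuous function of the pair $a<b$, and*

$$\phi_G(N)=\max\Big\{\sup_{b<-N}|G([a,b])|,\ \sup_{a>N}|G([a,b])|,\ \sup_{a<-N,\,b>N}|G([a,b])-1|\Big\}$$

*tends to zero as $N\to\infty$.*

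**Theorem 3.** *Let Assumption 2 hold. For $x<y$, $h>0$ and $\delta\in(0,1)$, put*

$$r_G=\phi_G(h^{\delta-1})+(1+\|G\|_\infty)\left[\omega(x,h^\delta)+\omega(y,h^\delta)\right].$$

*Then*

*(i) $|E(\hat F(x,y))-F(x,y)|\le r_G$;*

*(ii) $|nV(\hat F(x,y))-F(x,y)(1-F(x,y))|\le(3+\|G\|_\infty)\,r_G$.*

*If $F$ is continuous at $x$ and $y$, then $r_G\to0$ as $h\to0$.*

## 3 Estimation of a jump

The jump of $F$ at $x$ is $p_x=P(X=x)$, and its estimator is

$$\hat p_x=\frac1n\sum_{i=1}^nW\left(\frac{X_i-x}{h}\right).$$

MMH require $W$ to be continuous. Our argument does not.

**Assumption 3.** *$W$ is a bounded Borel function with $W(0)=1$ and $W(t)\to0$ as $|t|\to\infty$.*

Let $\phi_W(N)=\sup_{|t|\ge N}|W(t)|$ and $\delta_F(\varepsilon)=P(0<|X-x|<\varepsilon)$.

**Theorem 4.** *Let Assumption 3 hold. For $x\in\mathbb R$, $h>0$ and $\varepsilon_1\in(0,1)$, put*

$$r_W=\phi_W(h^{-\varepsilon_1})+\|W\|_\infty\,\delta_F(h^{1-\varepsilon_1}).$$

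*Then $r_W\to0$ as $h\to0$, and*

*(i) $|E(\hat p_x)-p_x|\le r_W$;*

*(ii) if $x$ is an isolated point of the support of $F$, then $r_W=\phi_W(h^{-\varepsilon_1})$ for all small $h$, so that $\hat p_x$ is unbiased for all small $h$ if $W$ also has compact support;*

*(iii) $|nV(\hat p_x)-p_x(1-p_x)|\le(2+\|W\|_\infty)\,r_W$.*

**Remark 2.** For $h\in(0,1)$, the bias bound in MMH is

$$r_W+\delta_F(h^{1-\varepsilon_1})+\omega_W(h^{\varepsilon_2-\varepsilon_1})\left[p_x+\delta_F(h^{1-\varepsilon_1})\right],$$

where $\varepsilon_2>\varepsilon_1$ and $\omega_W(\varepsilon)=\sup_{|t|\le\varepsilon}|W(t)-1|$. It therefore follows from part (i). For continuous $W$, the last term can also be removed from their bound by letting $\varepsilon_2\to\infty$. In our proof it never arises, because the weight and the indicator of $\{x\}$ agree exactly at $x$.

**Remark 3.** Let $\Phi$ be the standard Gaussian distribution function. With a Gaussian kernel, the jump estimator of Murthy (1965) has weight $W(t)=2(\Phi(t)-\chi_{(0,\infty)}(t))$. MMH (Subsection 5.2) point out that this discontinuous weight lies outside their class and that Murthy gave no rate for the bias. It does satisfy Assumption 3, since $W(0)=1$ and $|W(t)|=2(1-\Phi(|t|))$. Thus, for every $F$,

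$$|E(\hat p_x)-p_x|\le2\left(1-\Phi(h^{-\varepsilon_1})\right)+\delta_F(h^{1-\varepsilon_1}).$$

The limit theorem likewise needs no condition on $\omega_W$.

**Theorem 5.** *Let Assumption 3 hold, let $p_x\in(0,1)$, and fix $\varepsilon_1\in(0,1)$. If $h=h_n\to0$ in such a way that $\sqrt n\,\phi_W(h^{-\varepsilon_1})\to0$ and $\sqrt n\,\delta_F(h^{1-\varepsilon_1})\to0$, then*

$$\sqrt n(\hat p_x-p_x)\xrightarrow{d}N\big(0,p_x(1-p_x)\big).$$

## 4 Inversion formulas

MMH observed that regularized inversion integrals are the expectations of their estimators, so that bias bounds become rates of inversion. Combining their observation with Theorems 3 and 4 recovers their Theorems 7(i) and 8(i), the latter with the simpler bound $r_W$. Write $\psi(t)=E(e^{itX})$ and, for integrable $g$, $(\mathcal Fg)(v)=\int_{\mathbb R}e^{ivs}g(s)\,ds$.

**Theorem 6.** *(i) Let $H$ be integrable and suppose that $G([a,b])=\frac1{2\pi}\int_a^b(\mathcal FH)(v)\,dv$ satisfies Assumption 2. Then, for $x<y$ and $h>0$,*

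$$\left|\frac1{2\pi}\int_{\mathbb R}\frac{e^{-itx}-e^{-ity}}{it}H(ht)\psi(t)\,dt-F(x,y)\right|\le r_G.$$

*(ii) Let $K$ be integrable with $\int_{\mathbb R}K(s)\,ds=1$, and put $W=\mathcal FK$. Then, for $x\in\mathbb R$ and $h>0$,*

$$\left|\int_{\mathbb R}e^{-itx}\psi(t)\,hK(ht)\,dt-p_x\right|\le r_W.$$

## 5 Conclusion

The estimation theorems of MMH all follow from one fact: each estimator is close in mean to a sample proportion. Working with this difference replaces their three lemmas by one and gives explicit remainders for the variances. It also admits discontinuous weights in the estimation of jumps. Like the original bounds, ours ignore cancellation between the two sides of $x$, so they do not capture the smaller bias available when $F$ is smooth and the kernel is symmetric.

## Appendix

**Lemma 1.** *Proof.* Put $I=\chi_A(X)$ and $D=f(X)-I$. By (1), $|D|\le\phi+M\chi_B(X)$, so $E|D|\le r$.

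(i) We have $E(\theta_n)=\theta$, and $\hat\theta-\theta_n$ is an average of $n$ copies of $D$. Hence $|E(\hat\theta)-\theta|\le E|\hat\theta-\theta_n|\le E|D|\le r$.

(ii) By independence,

$$nV(\hat\theta)=V(I+D)=\theta(1-\theta)+2\operatorname{Re}E[(I-\theta)D]+V(D).$$

The middle term is at most $2r$ in absolute value because $|I-\theta|\le1$. The last satisfies $0\le V(D)\le E|D|^2\le Mr$.

(iii) Since $n\theta_n$ is binomial, $\sqrt n(\theta_n-\theta)\xrightarrow{d}N(0,\theta(1-\theta))$ by the de Moivre–Laplace theorem. By (i), $E|\sqrt n(\hat\theta-\theta_n)|\le\sqrt n\,r\to0$, and Slutsky's lemma applies. □

**Theorem 1.** *Proof.* Apply Lemma 1 with

$$f(z)=U\left(\frac{z-x}{h}\right),\qquad A=(-\infty,x],\qquad B=(x-h^\delta,x+h^\delta),\qquad M=1+\|U\|_\infty.$$

If $z\notin B$, then $t=(z-x)/h$ satisfies $|t|\ge h^{\delta-1}$, and $f(z)-\chi_A(z)$ equals $U(t)-1$ or $U(t)$ according as $t<0$ or $t>0$. So (1) holds with $\phi=\phi_U(h^{\delta-1})$, the endpoints $|t|=h^{\delta-1}$ being covered by the continuity of $U$. Since $P(X\in B)\le\omega(x,h^\delta)$, we may take $r=r_U$, which gives (i) and (ii). As $h\to0$, we have $h^{\delta-1}\to\infty$ and $h^\delta\to0$. Thus $r_U\to0$ when $F$ is continuous at $x$. □

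**Theorem 2.** *Proof.* The hypotheses give $\sqrt n\,r_U\to0$. Use Lemma 1(iii) with the choices made in the preceding proof. □

**Theorem 3.** *Proof.* Apply Lemma 1 with $f(z)=G([a,b])$, where $a=(z-y)/h$ and $b=(z-x)/h$, and with

$$A=(x,y],\qquad B=(x-h^\delta,x+h^\delta)\cup(y-h^\delta,y+h^\delta),\qquad M=1+\|G\|_\infty.$$

Let $N=h^{\delta-1}$ and $z\notin B$. If $z\in A$, then $a\le-N$ and $b\ge N$. If $z\notin A$, then $b\le-N$ or $a\ge N$. By the continuity of $G$, in either case $|f(z)-\chi_A(z)|\le\phi_G(N)$. Since $P(X\in B)\le\omega(x,h^\delta)+\omega(y,h^\delta)$, we may take $r=r_G$. The last assertion follows as in Theorem 1. □

**Theorem 4.** *Proof.* Apply Lemma 1 with

$$f(z)=W\left(\frac{z-x}{h}\right),\qquad A=\{x\},\qquad B=\{z:0<|z-x|<h^{1-\varepsilon_1}\}.$$

The function $f-\chi_A$ vanishes at $x$ and equals $f$ elsewhere. Hence (1) holds with $M=\|W\|_\infty$ and $\phi=\phi_W(h^{-\varepsilon_1})$. Since $P(X\in B)=\delta_F(h^{1-\varepsilon_1})$, we may take $r=r_W$, which gives (i) and (iii).

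As $h\downarrow0$, the sets $B$ decrease to the empty set and $h^{-\varepsilon_1}\to\infty$, so $r_W\to0$. If $x$ is isolated in the support, then $P(X\in B)=0$ for small $h$. If $W$ has compact support, then $\phi_W(h^{-\varepsilon_1})=0$ for small $h$. This proves (ii). □

**Theorem 5.** *Proof.* The hypotheses give $\sqrt n\,r_W\to0$. Use Lemma 1(iii) with the choices made in the preceding proof. □

**Theorem 6.** *Proof.* (i) By Fubini's theorem, $G([a,b])=\frac1{2\pi}\int_{\mathbb R}\frac{e^{ibs}-e^{ias}}{is}H(s)\,ds$. Substituting $s=ht$ gives

$$G\left(\left[\frac{X-y}{h},\frac{X-x}{h}\right]\right)=\frac1{2\pi}\int_{\mathbb R}e^{itX}\,\frac{e^{-itx}-e^{-ity}}{it}\,H(ht)\,dt.$$

The integrand is bounded in modulus by $(y-x)|H(ht)|$, so we may take expectations under the integral sign. Now apply Theorem 3(i).

(ii) The function $W$ is bounded and continuous with $W(0)=1$, and it vanishes at infinity by the Riemann–Lebesgue lemma. Moreover,

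$$W\left(\frac{X-x}{h}\right)=\int_{\mathbb R}e^{it(X-x)}\,hK(ht)\,dt.$$

Take expectations under the integral sign and apply Theorem 4(i). □
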